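\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumptions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{On the Collapse of Greedy Scheduling\\ under Multi-Rate Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy Maximal Scheduling (GMS) is throughput optimal when link capacities are constant and the interference graph has local pooling factor one. It has been asserted, and separately conjectured, that guarantees of this kind carry over to channels that fade among several rates. We show that they do not.

Fix $\delta>0$ and any fading law that is positive, has no atoms and has finite moments of all orders. We construct a network whose interference graph is a tree plus one vertex, and in which GMS is throughput optimal without fading. When each capacity is multiplied in each slot by an independent sample of the law, the efficiency ratio of GMS falls to at most $\delta$. The network depends on the law and on $\delta$. It is large, and its links have widely different nominal rates. The same collapse occurs for suitable finite-state channels whose fading local pooling factor is arbitrarily close to one. The extra vertex is necessary: on every forest, with channels independent across links and i.i.d.\ in time, the efficiency ratio of GMS is at least $1/4$.
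\end{abstract}

\begin{IEEEkeywords}
Greedy Maximal Scheduling, Local Pooling, Channel Fading, Instability, Fluid Limits.
\end{IEEEkeywords}

\section{Introduction}

This paper asks how much throughput Greedy Maximal Scheduling (GMS) can lose to ordinary, independent fading. In each slot GMS ranks the links by the product of backlog and current capacity, and admits them in that order as far as interference allows. Its good performance with constant capacities is explained by the local pooling factor (LPF) of the interference graph \cite{DW,JLS}.

Reddy, Sanghavi and Shakkottai \cite{RSS} extended this theory to ON/OFF channels through a fading local pooling factor (F-LPF). They also stated, with the proof omitted, that their characterization holds for channels with several rates. Sridharan and Koksal \cite{SK} conjectured that GMS always supports an LPF fraction of the region defined by the mean capacities. Either statement would imply that weak fading costs GMS little.

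We find that arbitrarily weak fading can cost GMS almost all of its throughput. The local pooling argument needs the most backlogged links to be examined first. With two or more positive rates, a link can lose its turn to a neighbor whose backlog is slightly smaller and whose channel is slightly better. Such inversions can be compounded along a tree, until a group of links shuts out a link of far larger weight. This is enough to drive a growing oscillation.

Our contributions are the following. Arrivals and channels are i.i.d.\ in time throughout.
\begin{enumerate}
\item For every positive, atomless fading law with all moments finite, we construct networks with LPF one in which the efficiency ratio of GMS is arbitrarily small. The links fade independently and have unequal nominal rates. The interference graph is a tree plus one vertex.

\item The collapse survives fine quantization of the law. This gives finite-state counterexamples, by an arbitrarily large factor, to the multi-rate achievability statement of \cite[Section~V]{RSS} and to the conjecture of \cite{SK}.

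\item If the interference graph is a forest and the links fade independently, GMS has efficiency ratio at least $1/4$. The bound depends neither on the degrees nor on the channel laws, provided their variances are finite.

\item The collapse also occurs when the backlog is raised to any positive power in the weight. For finite-state channels, a rapidly growing function of the backlog, such as $e^{\sqrt{Q}}$, restores the F-LPF guarantee.
\end{enumerate}

\subsection{Related Work}

MaxWeight scheduling is throughput optimal with or without fading \cite{TE,And}, but it solves a hard optimization problem in each slot. GMS approximates that problem to within the interference degree, and so supports the corresponding fraction of the throughput region; see \cite{JLRS} for greedy scheduling over fading channels. This fraction tends to zero on trees of large degree.

Sharper results rest on local pooling. Dimakis and Walrand \cite{DW} introduced the condition, and Joo, Lin and Shroff \cite{JLS} turned it into a factor. Birand et al.\ \cite{Bir} studied the graphs that satisfy it, and we use a clique criterion that appears in their work. For ON/OFF channels, \cite{RSS} gives a three-link network in which adversarial fading lowers the efficiency ratio from $1$ to at most $4/5$. Our results do not affect the ON/OFF theorems of \cite{RSS}, or the guarantee proved in \cite{SK} for a different scheduler based on virtual queues.

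Growing oscillations at subcritical load are familiar from networks in which jobs move between queues \cite{RS,BDW}. Here every flow has a single hop, and queues interact only through interference. The idea of starving a link by many lightly loaded neighbors that transmit at different times goes back to the analysis of maximal scheduling in \cite{Cha}. Our proofs also use fluid limits \cite{Dai,DM} and the method of averaging fast variables through occupation measures \cite{Kur,AV}.

\section{System Model and Background}

Let $\cK$ be a finite set of links. They are the vertices of an interference graph $G$, and adjacent links cannot transmit in the same slot. In slot $t$, link $l$ has backlog $Q_l[t]$, capacity $C_l[t]$, scheduling decision $S_l[t]\in\{0,1\}$ and arrivals $A_l[t]$. The backlogs evolve as
\[
Q_l[t+1]=(Q_l[t]-C_l[t]S_l[t])^+ +A_l[t].
\]
Capacities and arrivals are nonnegative and need not be integers.

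\begin{assumption}
\emph{A1 (Randomness):} The arrival processes are i.i.d.\ in time, and independent of each other and of the channels. They have means $\lambda_l>0$ and finite variances. The capacity vectors are i.i.d.\ in time, with positive means and finite variances.

\emph{A2 (Independent links):} The capacities of different links are independent.

\emph{A3 (Common fading law):} $C_l[t]=r_l\,\xi_l[t]$, where $r_l>0$ is the nominal rate of link $l$ and the $\xi_l[t]$ are independent copies of one fading variable $\xi$.
\end{assumption}

\subsection{Preliminaries}

\emph{Definition 1:} A fading variable is \emph{regular} if it is positive, has no atoms, has mean one and has finite moments of all orders.

\emph{Definition 2:} The network is \emph{stable} if $t^{-1}\sum_{s<t}\sum_l\E Q_l[s]$ is bounded in $t$, for every initial state. The \emph{throughput region} $\Lambda_f$ consists of the positive vectors dominated by $(\E[C_lS_l])_l$ for some randomized choice of an independent set as a function of the channel state. The \emph{mean-rate region} $\hat\Lambda\subseteq\Lambda_f$ is obtained when the choice must ignore the channel state. The \emph{efficiency ratio} $\gamma^*$ of a policy is the supremum of the $\gamma$ for which it is stable whenever A1 holds and $\vec\lambda\in\gamma\Lambda_f$.

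\emph{Definition 3} (\cite{RSS})\emph{:} Suppose that the channels have finitely many states. For nonempty $L\subseteq\cK$, choose in each state a random maximal independent set among the links of $L$ with nonzero capacity. Let $\Phi(L)$ be the set of mean service vectors on $L$ that arise in this way. The F-LPF is
\[
\sigma_G^*=\min_{L}\ \inf\{\sigma:\ \sigma\vec\phi_1\ge\vec\phi_2\text{ for some }\vec\phi_1,\vec\phi_2\in\Phi(L)\}.
\]
For constant capacities this is the LPF. It then depends only on $G$, and it is a lower bound on the efficiency ratio of GMS \cite{DW,JLS}.

\subsection{GMS Algorithm}

GMS examines all links in decreasing order of the weight $Q_l[t]C_l[t]$, breaking ties by any fixed order. A link is selected if none of its neighbors has been selected before it. We say that $u$ \emph{outweighs} $v$ if its weight is strictly larger. Raising the weight of a selected link, with the other weights fixed, keeps it selected.

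\section{Main Results}

\subsection{Collapse on a Tree Plus One Vertex}

\begin{theorem}\label{thm:main}
Let $\xi$ be regular and let $\delta\in(0,1)$. There are a graph $G$, consisting of a tree and one further vertex $R$, positive integer nominal rates $r_l$, and a rate vector $\vec\lambda$ with the following properties.

a) (No fading) The LPF of $G$ is one. Thus GMS has $\gamma^*=1$ when $C_l[t]\equiv r_l$.

b) (Fading) Under A1 and A3, we have $\vec\lambda\in\delta\hat\Lambda$, and GMS is unstable at $\vec\lambda$. More precisely, if $Q_R[0]$ is large enough and the other queues start empty, then with probability at least $1/2$,
\begin{equation}\label{eq:growth}
\liminf_{t\to\infty}\ \frac1{t^2}\sum_{s<t}Q_R[s]>0 .
\end{equation}
In particular, $\gamma^*\le\delta$.

c) (Nearby laws) There is $\epsilon>0$ such that b) holds, in the same network, for every fading variable $\hat\xi\ge0$ with finite variance and $\E|\hat\xi-\xi|\le\epsilon$.
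\end{theorem}

\emph{Implications:} For no regular fading law does the LPF give a positive guarantee that is uniform over networks. No adversary is involved, and the arrival laws are arbitrary apart from A1. With Poisson arrivals the required initial state can be reached in one slot, so (\ref{eq:growth}) also has positive probability from the empty state. A scheduler that simply rotates among three color classes would carry $1/\delta$ times the same traffic.

\emph{Proof Discussion:} We build a cycle that multiplies the backlog of $R$. While $R$ transmits, many leaves fill in parallel. The leaves then start a cascade in which successive classes of links transmit, each keeping later classes blocked. The cascade lasts much longer than the transmission that started it. Its successive stages have smaller and smaller weights, so without fading it could not keep $R$ waiting. We therefore attach \emph{towers} of lightly loaded links. Fading lets each layer of a tower sustain a weight larger than that of the layer below, by a fixed factor. A tall tower blocks $R$ throughout the cascade. Finally, a timer link holds $R$ back until the cascade has died out.

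\begin{corollary}\label{cor:finite}
For all $\delta,\epsilon_0\in(0,1)$ there is a network with LPF one and with independent, integer-valued, finite-state channels, such that
\[
\sigma_G^*\ge\frac1{1+\epsilon_0},
\]
and yet GMS is unstable under A1 at a rate vector in $\delta\hat\Lambda$. The largest and smallest capacities of each link are within a factor $1+\epsilon_0$.
\end{corollary}

\emph{Implications:} The extension stated in \cite[Section~V]{RSS} would give $\gamma^*\ge1/(1+\epsilon_0)$ for this network. The conjecture of \cite{SK} would give stability throughout the interior of $\hat\Lambda$. Both are therefore false.

\subsection{A Guarantee for Forests}

\begin{theorem}\label{thm:forest}
Let $G$ be a forest, assume A1 and A2, and put $\rho_l=\lambda_l/\E C_l$. GMS is stable if $\rho_l<1$ for every link and
\begin{equation}\label{eq:sqrt}
\sqrt{\rho_u}+\sqrt{\rho_v}\le1\quad\text{for every edge $uv$ of $G$.}
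\end{equation}
In particular, GMS is stable on $\frac12\hat\Lambda$ and on $\frac14\Lambda_f$, so $\gamma^*\ge1/4$.
\end{theorem}

\emph{Implications:} On forests with independent links, the conjecture of \cite{SK} holds up to a factor of two. The links may have different laws, with atoms and OFF states. The theorem also shows that the vertex $R$ in Theorem~\ref{thm:main} cannot be dispensed with.

\emph{Proof Discussion:} The largest backlog need not decrease, so we define a Lyapunov function recursively from the leaves. It uses only two facts: long queues take priority over nearly empty ones, and a link is more likely to be selected when its channel is good.

\subsection{Examples}

\noindent\textbf{Example A: Very weak fading.} Let $\xi$ be uniform on $[0.999,1.001]$ and let $\delta=0.01$. Theorem~\ref{thm:main} gives a network in which fluctuations of a tenth of a percent take the efficiency ratio from $1$ to at most $0.01$.

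\noindent\textbf{Example B: Rayleigh fading.} Let $\xi$ be proportional to $\log(1+Y)$, where $Y$ is exponential with any fixed mean. This variable is regular, so the same collapse occurs. If the single link $R$ is removed, the efficiency ratio is at least $1/4$.

\section{Proofs of Results}

Sections \ref{sec:net}--\ref{sec:finish} prove Theorem~\ref{thm:main} and its corollary. Fix $\xi$ and $\delta$, and put $m=\E\xi^2\ge1$. We define the \emph{load}, \emph{work}, \emph{speed} and \emph{level} of link $l$ by
\[
\rho_l=\lambda_l/r_l,\qquad x_l=Q_l/r_l,\qquad a_l=r_l^2,\qquad h_l=a_lx_l .
\]
The weight of link $l$ is then $h_l\xi_l$.

\subsection{The Network}\label{sec:net}

\emph{Constants.} Put
\[
\mu=\frac{\delta}{10},\qquad \rho_F=\frac{\mu}{10},\qquad \Delta=\frac{\rho_F}{16},\qquad \eta=\frac{\mu\Delta}{10},\qquad \rho_R=\frac{\eta^2}{4m}.
\]
Let $T_j=(1-\mu)^{-j/2}$, and choose $k\ge3$ with $T_k\ge20/(\mu\rho_R)$. For $j\ge1$ write $j'=\max(j-2,0)$ and $\mu_j=1-T_{j'}/T_j$, and put $\mu_0=\mu$. Every $\mu_j$ lies in $[\mu/2,\mu]$. Next put
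\[
\alpha=\frac{\eta}{10T_k},\qquad \varepsilon_k=\frac{\alpha^2}{4m},\qquad \varepsilon_{j-1}=\frac{\varepsilon_j^2}{4m}\quad(0\le j\le k),\qquad \zeta=\varepsilon_{-1}.
\]
Since $\xi$ is positive and has no atoms, there are positive numbers $b$ and $\theta<\theta'$ with
\[
\Pb(\xi\le b)=\zeta/2,\qquad \Pb(\xi>\theta)=2\zeta,\qquad \Pb(\xi>\theta')=\zeta .
\]
Put $\kappa=\theta'/\theta>1$, and choose an integer $d$ with $(1-\zeta^2)^d\le\zeta$. An integer $D\ge2$ will be chosen below.

\emph{The graph.} All copies in the following recursions are disjoint.
\begin{itemize}
\item A \emph{store of class $0$} is a leaf. For $1\le j\le k$, a \emph{store of class $j$} has $d$ children for each $i\in\{0,\dots,j'\}$. These are called \emph{relays of class $i$}. Each has a single child, which is a store of class $i$.
\item A \emph{tower link of class $j$ and height $1$} has a single child, which is a store of class $j$. A tower link of class $j$ and height $i+1$ has $d$ children, which are tower links of class $j$ and height $i$.
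\item The root of the tree is the \emph{timer} $F$. For each $j\in\{1,\dots,k\}$ it has $d$ children that are tower links of class $j$ and height $D$. We call these the \emph{tops}.
\item The \emph{hub} $R$ is adjacent to every vertex of the tree except the stores of classes $1,\dots,k$.
\end{itemize}
The stores, $F$ and $R$ are called \emph{slow}. Relays and tower links are called \emph{fast}, and relays are given height $1$. We fix an order of the fast links: first those of height $1$, by decreasing class, and then the others, by increasing height.

We have $|\cK|=O(d^D)$ as $D\to\infty$. Put $M=\lfloor\kappa^{(D-1)/(4k+10)}\rfloor$. This grows exponentially in $D$, and $\xi$ has all moments. By Markov's inequality we can therefore fix $D$ so large that
\begin{equation}\label{eq:M}
M\ge1/\alpha,\qquad M^{4k+10}\le\kappa^{D-1},\qquad |\cK|\,\Pb(\xi\ge bM)\le\zeta/2 .
\end{equation}
The last inequality and the choice of $b$ have the following consequence.
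\begin{itemize}
\item[(M)] A given link $v$ with $h_v>0$ outweighs all links of level at most $h_v/M$, except with probability at most $\zeta$.
\end{itemize}

\emph{Loads and speeds.} These are given by the table below. The integer $N\ge2M$ will be chosen last.
\begin{center}
\begin{tabular}{lll}
\hline
Link & Load & Speed\\ \hline
store of class $j$ & $\mu_j$ & $M^{4(k-j)}$\\
hub $R$ & $\rho_R$ & $M^{4k+4}$\\
timer $F$ & $\rho_F$ & $M^{4k+8}$\\
$i$th fast link, if of height $1$ and class $j$ & $\varepsilon_j$ & $N^{2i}$\\
$i$th fast link, if of height at least $2$ & $\varepsilon_0$ & $N^{2i}$\\ \hline
\end{tabular}
\end{center}
All loads are at most $\mu$, and all nominal rates $r_l=\sqrt{a_l}$ are integers.

\begin{lemma}\label{lem:clique}
Every nonempty $L\subseteq\cK$ contains a clique $J$ that meets every maximal independent set of $L$.
\end{lemma}
\begin{IEEEproof}
The case $L=\{R\}$ is clear. Otherwise let $v$ be a deepest tree vertex in $L$. Its only possible neighbors in $L$ are its parent $u$ and $R$. If $v$ and its neighbors in $L$ form a clique, take this clique as $J$. If not, then $u\in L$ is a store of positive class, and we take $J=\{u,v\}$. A maximal independent set that omits $u$ contains a neighbor of $u$. Every such neighbor is adjacent to $R$. The set thus omits $R$ as well, and must contain $v$.
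\end{IEEEproof}

\subsection{The Fluid Model and Its Reduction}

Given a level vector $h$ and independent copies $\xi_l$ of $\xi$, let $S$ be the greedy schedule of the links of positive level. Ties among these links have probability zero. Call a link \emph{open} if none of its neighbors is in $S$. A link of positive level is open exactly when it is in $S$. Put
\[
p_l=\Pb(l\in S),\qquad o_l=\Pb(l\text{ is open}),\qquad s_l=\E[\xi_l;\ l\text{ is open}].
\]
Being open is an increasing event in $\xi_l$. Chebyshev's association inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
p_l\le o_l\le s_l\le\min\{1,\sqrt{m\,o_l}\}.
\end{equation}
A \emph{fluid solution} is a Lipschitz path $x(t)\ge0$ of works such that, for every $l$ and almost every $t$,
\begin{equation}\label{eq:fluid}
\rho_l-s_l\ \le\ \dot x_l\ \le\ \rho_l-p_l ,
\end{equation}
with $p_l$ and $s_l$ evaluated at $h(t)$. The next two lemmas are proved in the Appendix.

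\begin{lemma}\label{lem:stoch}
Let $\cU$ be a bounded, relatively open subset of $\{x\ge0:x_R=1\}$ that contains the point whose other coordinates vanish. Let $T_*\ge1$. Suppose that every fluid solution on $[0,T_*]$ starting in the closure of $\cU$ has a time $t$ with $x_R(t)>2$ and $x(t)/x_R(t)\in\cU$. Then there is $\epsilon\in(0,1/8]$ such that the assertion containing (\ref{eq:growth}) holds for every $\hat\xi$ as in Theorem~\ref{thm:main}c).
\end{lemma}

To check the hypothesis, we let $N\to\infty$. The fast levels then become random variables. Fix the slow levels, and consider a probability law on the fast levels, independent of the $\xi_l$. For a fast link $v$, let $\cH_v$ be the $\sigma$-field generated by the levels of $v$ and of all earlier fast links. Call the law \emph{balanced} if, for every fast $v$, almost surely
\begin{equation}\label{eq:bal}
\Pb(v\in S\mid\cH_v)\le\rho_v,\qquad \Pb(v\text{ is open}\mid\cH_v)\ge\rho_v^2/m .
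\end{equation}

A \emph{reduced solution} is a nonnegative Lipschitz path of slow works, with a measurable choice of a balanced law for almost every time, such that (\ref{eq:fluid}) holds for the slow links. Here, and in Sections \ref{sec:bal} and \ref{sec:cycle}, the quantities $p_l,o_l,s_l$ are averaged over the balanced law. They still satisfy (\ref{eq:cs}). If $x(t)$ is a reduced solution, then so is $x(t_1+\tau t)/\tau$ for $\tau>0$.

Let $\xi'$ be an independent copy of $\xi$, and choose $c\in(1,\sqrt2)$ with $\Pb(\xi>c^2\xi')\ge2/5$. Put
\[
\iota=\alpha M^{-D-1},\qquad T_*=2+3T_k,\qquad \bar h=a_F(1+T_*).
\]
For a fast link $v$ of height $i$ with parent $u$, put $V_v=(2M)^{-i}a_v(x_v+x_u)$ if $u$ is fast, and $V_v=(2M)^{-i}a_vx_v$ otherwise. Let $V=\max_vV_v$, and define
\[
\cU_N=\{x\ge0:\ x_R=1,\ h_F<c\,h_R,\ \text{every store has work}<\iota,\ V<\bar h\}.
\]

\begin{lemma}\label{lem:avg}
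Every fluid solution on $[0,T_*]$ that starts in the closure of $\cU_N$ satisfies $V\le\bar h$ throughout. Any sequence of such solutions with $N\to\infty$ has a subsequence whose slow works converge uniformly to a reduced solution.
\end{lemma}

\subsection{Service under a Balanced Law}\label{sec:bal}

Fix the slow levels and a balanced law. Say that a tree vertex \emph{fires} if it is selected when the greedy rule is applied only to the links of positive level in its own subtree. A subtree meets the rest of $G$ only through the parent of its root and through $R$. Until one of these two is selected, the greedy rule treats the subtree as if it were alone. This gives the first two of the following facts.
\begin{itemize}
\item[(F1)] If $v$ fires and outweighs its parent, then $v\in S$ or $R\in S$. If $v$ also outweighs $R$, then $v\in S$.
\item[(F2)] A fast link that is in $S$ fires.
\item[(F3)] If $F$ outweighs $R$, then $R$ is not open.
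\end{itemize}
For (F3), note that either $F$ or a top is then in $S$, and all of these are adjacent to $R$.

Say that $v$ is \emph{effective at $y$} if, almost surely,
\[
\Pb(v\text{ fires and }h_v\xi_v>y\mid h)\ge\zeta^2 .
\]
Given $h$, disjoint subtrees are independent. So if $d$ siblings are effective at $y$, then one of them fires with weight above $y$, except with conditional probability at most $\zeta$.

Call a store $X$ \emph{free} if $h_X>0$ and all its grandchildren have level at most $h_X/M^2$. A nonempty store of class $0$ is always free. A nonempty store of class $j\ge1$ is free whenever the stores of classes $0,\dots,j'$ are all empty.

\begin{lemma}\label{lem:free}
Let $X$ be a free store of class $j$. Then $p_X\ge1-\alpha$ if $j\ge1$, and $p_X\ge1-\alpha-p_R$ if $j=0$. The parent $u$ of $X$ is effective at $b\,h_X$.
\end{lemma}
\begin{IEEEproof}
Let $B$ be the event that some child of $X$ is in $S$ and outweighs $X$. On $B$, neither $X$ nor $R$ is in $S$. We first show that
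\begin{equation}\label{eq:B}
\Pb(B\mid\cH_u)\le\varepsilon_{j-1}+\zeta\le2\varepsilon_{j-1}.
\end{equation}
Partition the probability space according to the first child $w$ of $X$, in the order of the fast links, with $h_w\ge h_X/M$. If there is no such child, $B$ has conditional probability at most $\zeta$ by (M).

Otherwise, $w$ outweighs its own child except with probability $\zeta$, because $X$ is free. When it does, $B$ forces $w\in S$. The event that $w$ is the first such child lies in $\cH_w$. The class of $w$ is less than $j$, so $\cH_u\subseteq\cH_w$ and $\rho_w\le\varepsilon_{j-1}$. Now (\ref{eq:B}) follows from (\ref{eq:bal}).

If $X\notin S$, then $B$ occurs, or $u\in S$, or $j=0$ and $R\in S$. As $2\varepsilon_{j-1}+\varepsilon_j\le\alpha$, the bounds on $p_X$ follow.

If $u$ is open, then $X,R\notin S$, so either $B$ occurs or $u$ outweighs $X$. Since $\rho_u^2/m=4\varepsilon_{j-1}$, (\ref{eq:bal}) and (\ref{eq:B}) give
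\[
\Pb(h_u\xi_u>h_X\xi_X\mid\cH_u)\ge2\varepsilon_{j-1}\ge2\zeta .
\]
This event involves no fast level other than $h_u$, so the same bound holds given $h$. On this event $u$ fires. Removing the event $\{\xi_X\le b\}$, which has probability $\zeta/2$, proves the last claim.
\end{IEEEproof}

\begin{lemma}\label{lem:block}
Suppose that every store of class $i$ is free and has level at least $y>0$.

a) Every store $X$ of class $j\ge1$ with $i\le j'$ and $h_X\le y/M$ has $o_X\le p_R+2\zeta$.

b) If $i\ge1$ and $h_F,h_R\le\kappa^{D-1}y/M$, then $o_F,o_R\le2\zeta$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:free}, every fast link of class $i$ and height $1$ is effective at $by$.

a) Except with probability $2\zeta$, some child of $X$ fires with weight above $by$, while $h_X\xi_X<by$ by (\ref{eq:M}). By (F1), that child or $R$ is in $S$.

b) Suppose that the $d$ children of a tower link $v$ of height at least $2$ are effective at $z>0$. We show that $v$ is effective at $\kappa z$. By (\ref{eq:bal}),
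\begin{equation}\label{eq:open}
\Pb(v\text{ is open}\mid\cH_v)\ge\varepsilon_0^2/m=4\zeta .
\end{equation}
By (F1), $v$ is not open if a firing child outweighs it. On the event $\{h_v\le z/\theta\}\in\cH_v$, therefore, $v$ can be open only if $\xi_v>\theta$ or no child fires with weight above $z$. This has conditional probability at most $3\zeta$. Hence (\ref{eq:open}) forces $h_v>z/\theta$ almost surely.

All levels in the subtree of $v$ are $\cH_v$-measurable. So (F2) and (\ref{eq:open}) give $\Pb(v\text{ fires}\mid h)\ge4\zeta$. Firing is increasing in $\xi_v$, and thus
\[
\Pb(v\text{ fires},\ \xi_v>\theta'\mid h)\ge4\zeta\cdot\zeta .
\]
On this event $h_v\xi_v>\kappa z$, as required.

By induction, the $d$ tops of class $i$ are effective at $b\kappa^{D-1}y$. Except with probability $2\zeta$, one of them fires and outweighs both $F$ and $R$. By (F1) it is then in $S$.
\end{IEEEproof}

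The next lemma says that the fast links cannot block both $F$ and $R$ without support from the stores, however many fast links there are.

\begin{lemma}\label{lem:hub}
Let $y=\max(h_F,h_R)>0$. Suppose that the stores of class $0$ have levels at most $y/M^2$, and that the other stores have levels at most $y/M^{D+1}$. Then the heavier of $F$ and $R$ is in $S$, except with probability at most $3\varepsilon_k$.
\end{lemma}
\begin{IEEEproof}
Call a relay \emph{high} if its level is at least $y/M$. Call a tower link of height $i$ high if its level is at least $y/M^{D+1-i}$. Partition according to the first high link $v$ in the order of the fast links. The corresponding event lies in $\cH_v$. By the choice of thresholds, the children of $v$ have levels at most $h_v/M$, and so does the parent if $v$ is a relay. We bound the conditional failure probability in each of three cases.

\emph{No link is high.} By (M), the heavier of $F$ and $R$ is the heaviest link of all, except with probability $\zeta$.

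\emph{The link $v$ is not a top.} Except with probability $\zeta$, $v$ outweighs all its neighbors other than $R$ and a fast parent. Then $v$, that parent or $R$ is in $S$. A fast parent comes later than $v$, so (\ref{eq:bal}) bounds the probability of each of the first two alternatives by $\varepsilon_k$. If $R\in S$, then $R$ is the heavier of the two by (F3). The failure probability is at most $\zeta+2\varepsilon_k$.

\emph{The link $v$ is a top.} The tops come last, so only tops are high. Except with probability $2\zeta$, the heavier of $F$ and $R$ outweighs every other link that is not a top, and $v$ outweighs its children. In that case failure means that some top is in $S$. Then $F,R\notin S$, and so $v\in S$. The failure probability is at most $2\zeta+\varepsilon_k$.
\end{IEEEproof}

\subsection{One Cycle}\label{sec:cycle}

\begin{lemma}\label{lem:cycle}
Consider a reduced solution on $[0,T_*]$ with $x_R(0)=1$, $h_F(0)\le c\,h_R(0)$, and all initial store works at most $\iota$. At some time it has $x_R>2$, $h_F=h_R$ and all stores empty.
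\end{lemma}
\begin{IEEEproof}
Statements about derivatives and service probabilities hold for almost every time. We use repeatedly that a nonnegative Lipschitz function cannot increase if its derivative is negative wherever the function is positive.

\textbf{Phase 1: the hub drains and class $0$ fills.} Let $t_1$ be the first time at which $x_R=\alpha$, or $h_F=c^2h_R$, or a store of positive class has work $2\iota$, or $t=2$. On $[0,t_1]$, the stores of class $0$ have work at most $3\mu<1$, and $h_R\ge\alpha M^{4k+4}$. So Lemma~\ref{lem:hub} applies. Let $z(t)$ be the probability that $F$ outweighs $R$. Then
\[
p_F\ge z-\alpha,\qquad p_R\ge1-z-\alpha\ge1/3,
\]
where the last step uses the choice of $c$.

A nonempty store of positive class is in $S$ whenever $R$ is, since all its neighbors are adjacent to $R$. Such stores therefore drain, and their works stay at most $\iota$. If $h_F\ge h_R$, then $z\ge1/2$ and $\dot x_F\le-1/3$. In that case $h_F-c\,h_R$ has derivative at most $-a_F/3+2a_R<0$. So $h_F\le c\,h_R$ on $[0,t_1]$, and in particular $x_F(0),x_F(t_1)\le\alpha$.

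Integrating (\ref{eq:fluid}), first for $F$ and then for $R$, gives
\[
\int_0^{t_1}z\,dt\le\alpha+2(\rho_F+\alpha)\le3\rho_F,\qquad
x_R(t_1)\le1+3\rho_F-(1-\rho_R-\alpha)t_1 .
\]
Hence $t_1<2$. The only remaining possibility is $x_R(t_1)=\alpha$. Since $\dot x_R\ge-1$, we have $t_1\ge1-\alpha$.

Let $X$ be a store of class $0$. It is open exactly when neither $R$ nor its parent is in $S$. By Lemma~\ref{lem:hub} and (\ref{eq:bal}), this event differs from the event that $F$ outweighs $R$ by a set of probability at most $4\varepsilon_k$. The latter event is independent of $\xi_X$, and $\sqrt{4m\varepsilon_k}=\alpha$. Therefore
\[
\dot x_X\ge\mu-z-\alpha,\qquad\text{and}\qquad \dot x_X\le\mu-z+\alpha\ \text{ when }x_X>0 .
\]
It follows that at time $t_1$ the works of class $0$ differ by at most $\iota+4\alpha\le5\alpha$. Each is at least $\mu(1-\alpha)-3\rho_F-2\alpha\ge\mu/2$.

\emph{Change of scale.} Write the largest of these works as $(1-\mu)\tau$, so that $\tau\in[\mu/2,1]$. From now on we replace $x(t)$ by $x(t_1+\tau t)/\tau$, which is defined at least on $[0,3T_k]$. Note that $5\alpha/\tau\le\rho_R$. At the new time $0$, the works of class $0$ lie in $[1-\mu-\rho_R,\,1-\mu]$, and all other slow works are at most $\rho_R$.

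On $[0,3T_k]$ every slow work is at most $1+3\mu T_k\le T_k$. Also $M\ge10T_k/\eta$. The table of speeds and (\ref{eq:M}) now show that the level conditions of Lemma~\ref{lem:block} hold in the following situation.
\begin{itemize}
\item[(B)] Suppose that all stores of class $i$ are free and have work at least $\eta/2$. Then $o_X\le p_R+2\zeta$ for all stores $X$ of classes $j\ge1$ with $i\le j'$. If $i\ge1$, then also $o_F,o_R\le2\zeta$.
\end{itemize}

\textbf{Phase 2: class $0$ drains and the other classes fill.} By (\ref{eq:fluid}) for $R$, we have $\int_0^2p_R\,dt\le3\rho_R$. By Lemma~\ref{lem:free}, the largest work of class $0$ has derivative at most $\mu-1+\alpha+p_R$ while it is positive. Since $2\alpha+3\rho_R<(1-\mu)\eta$, it first vanishes at some time $t_0<1+\eta$.

On $[0,1-\eta]$, every work of class $0$ is at least $(1-\mu)\eta-\rho_R\ge\eta/2$. Thus $t_0>1-\eta$, and (B) applies on $[0,1-\eta]$ with $i=0$. By (\ref{eq:cs}) and the Cauchy--Schwarz inequality, every store $X$ of positive class satisfies
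\begin{equation}\label{eq:leak}
\int_0^{t_0}s_X\,dt\le\sqrt{m(3\rho_R+2\zeta)}+2\eta\le3\eta .
\end{equation}

\textbf{Phase 3: the cascade.} Put $T_j^\pm=T_j\pm\Delta(2T_j-1)$. Then $T_0^-<t_0<T_0^+$, and for $j\ge1$,
\begin{equation}\label{eq:T}
(1-\mu_j)T_j^\pm=T_{j'}^\pm\pm\mu_j\Delta,\qquad \mu_j\Delta\ge5\eta,\qquad T_{j-1}^+\le T_j^- .
\end{equation}
The last inequality holds because $T_j/T_{j-1}\ge1+\mu/2$ and $\Delta=\mu/160$. Define the windows
\[
W_1=[t_0,T_1^-],\qquad W_2=[t_0,T_2^-],\qquad W_j=[T_{j-2}^+,T_j^-]\quad(j\ge3).
\]
By (\ref{eq:T}), the windows $W_1,\dots,W_j$ cover $[t_0,T_j^-]$.

Let $t^*$ be the largest time in $[t_0,T_k^+]$ such that $p_R\le2\zeta$ almost everywhere on $[t_0,t^*]$. By Lemma~\ref{lem:free}, class $0$ stays empty on $[t_0,t^*]$. We prove two claims by induction on $j\ge1$, for times $t\le t^*$:
\begin{enumerate}
\item[(i)] every store of class $j$ is empty for $t\ge T_j^+$;
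\item[(ii)] every store of class $j$ has work at least $\eta$ for $t_0\le t\le T_j^-$.
\end{enumerate}

For (i), the classes up to $j'$ are empty from time $T_{j'}^+$ on. A nonempty store $X$ of class $j$ is then free, and $\dot x_X\le\mu_j-1+\alpha$. If it stayed nonempty on $[T_{j'}^+,T_j^+]$, then (\ref{eq:T}) would give
\[
x_X(T_j^+)\le\rho_R+\mu_jT_j^+-(1-\alpha)(T_j^+-T_{j'}^+)\le\rho_R+\alpha T_j^+-\mu_j\Delta<0 .
\]
So it empties by time $T_j^+$ and stays empty.

For (ii), first let $j\ge3$. By induction, for $1\le i\le j'$ the stores of class $i$ are free and have work at least $\eta$ during $W_i$. By (B) and (\ref{eq:cs}), a store $X$ of class $j$ has $s_X\le\sqrt{4m\zeta}\le\alpha$ on $[t_0,T_{j'}^-]$. Together with (\ref{eq:leak}), this gives
\[
x_X(t)\ge\mu_jt-4\eta-(t-T_{j'}^-)^+\qquad(t_0\le t\le t^*).
\]
For $j=1,2$ the same bound follows from (\ref{eq:leak}) alone, because $T_0^-<t_0$. The right side is concave in $t$. It is at least $\eta$ at $t=t_0$, and by (\ref{eq:T}) it equals $\mu_j\Delta-4\eta\ge\eta$ at $t=T_j^-$. This proves (ii).

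Suppose that $t^*<T_k^-$. Then $t^*\in W_i$ for some $i$. At time $t^*$, the stores of class $i$ have work at least $\eta$ and the classes up to $i'$ are empty. By continuity, (B) applies to class $i$ for a short time after $t^*$. It gives $p_R\le2\zeta$ there, which contradicts the choice of $t^*$.

Thus $t^*\ge T_k^-$, and (B) gives $s_F,s_R\le\alpha$ on all of $[t_0,T_k^-]$. Consequently
\begin{equation}\label{eq:gain}
x_F(T_k^-)\ge\rho_FT_k/2,\qquad x_R(T_k^-)\ge\rho_RT_k/2\ge10/\mu .
\end{equation}

\textbf{Phase 4: the timer drains.} Whenever $x_F\ge1$, we have $h_F\ge Mh_R$. Then (M) and (F3) give $o_R\le\zeta$, so $p_R\le\zeta$ and $\dot x_R\ge\rho_R-\alpha>0$. Now
\[
T_k^+-T_k^-\le4\Delta T_k=\rho_FT_k/4 .
\]
By (\ref{eq:gain}), $x_F\ge\rho_FT_k/4\ge1$ on $[T_k^-,T_k^+]$. Hence $t^*=T_k^+$, and by (i) all stores are empty at that time.

From then on, as long as $h_F>h_R$, (F3) gives $p_R\le1/2$. By Lemma~\ref{lem:free} and induction on the class, all stores stay empty. Lemma~\ref{lem:hub} then gives $\dot x_F\le\rho_F-1/2+\alpha\le-1/3$. Since $x_F(T_k^+)\le T_k/10$, we reach $h_F=h_R$ at some time $t_2<2T_k$.

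Within $[T_k^-,t_2]$, the work $x_F$ is below $1$ for at most three time units. At all other times in this interval $x_R$ increases. So $x_R(t_2)\ge10/\mu-3>4/\mu$. Returning to the original scale multiplies this by $\tau\ge\mu/2$, which proves the lemma.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}}\label{sec:finish}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
a) Let $J$ be the clique of Lemma~\ref{lem:clique} for a set $L$. Without fading, $\sum_{l\in J}\phi_l/r_l=1$ for every $\vec\phi\in\Phi(L)$. So $\sigma\vec\phi_1\ge\vec\phi_2$ forces $\sigma\ge1$, and the LPF is one.

b) and c) We claim that $\cU_N$ satisfies the hypothesis of Lemma~\ref{lem:stoch} for all large $N$. Otherwise, take fluid solutions that violate it, along a sequence $N\to\infty$. By Lemma~\ref{lem:avg}, we may assume that their slow works converge uniformly to a reduced solution. Lemma~\ref{lem:cycle} gives a time $t$ at which this limit has $x_R>2$, $h_F=h_R$ and empty stores. For large $N$, the fluid solutions then have $x_R(t)>2$, $h_F(t)<c\,h_R(t)$, store works below $\iota$, and $V\le\bar h$. Hence $x(t)/x_R(t)\in\cU_N$, a contradiction.

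Fix such an $N$. Lemma~\ref{lem:stoch} gives (\ref{eq:growth}), and instability follows by Fatou's lemma. Finally, $G$ is $3$-colorable, all loads are at most $\delta/10$, and $\E\hat\xi\ge7/8$. Sharing time equally among the three color classes shows that $\vec\lambda\in\delta\hat\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:finite}]
Apply Theorem~\ref{thm:main} with $\xi$ uniform on $[1-\epsilon_0/4,\,1+\epsilon_0/4]$. Let $\hat\xi$ be $\xi$ rounded to the nearest multiple of $1/q$. For a large integer $q$, part c) applies and $\max\hat\xi\le(1+\epsilon_0)\min\hat\xi$. By Lemma~\ref{lem:clique}, the sum $\sum_{l\in J}\phi_l/r_l$ lies between $\min\hat\xi$ and $\max\hat\xi$ for every $\vec\phi\in\Phi(L)$. Hence $\sigma_G^*\ge1/(1+\epsilon_0)$. Multiplying all capacities, arrivals and backlogs by $q$ makes the capacities integers and leaves the schedules unchanged.
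\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:forest}}

Write $|Q|=\sum_lQ_l$. A \emph{fluid limit} is a locally uniform limit of $Q[\lfloor nt\rfloor]/n$ with $|Q[0]|=n\to\infty$, along sample paths on which the centered cumulative arrivals and offered services are $o(n)$. We use the following standard criterion \cite{Dai,DM}, whose short proof is recalled in the Appendix.

\begin{lemma}\label{lem:dai}
Under A1, suppose that there is a fixed time at which every fluid limit vanishes. Then the network is stable.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:forest}]
Let $x_l(t)$ be a fluid limit of $Q_l/\E C_l$. Fix a time $t$ at which it is differentiable, and let $L=\{l:x_l(t)>0\}$. In each slot, let $S^L$ be the maximal independent set that the greedy rule selects from $L$ alone.

Consider the slots that correspond to a small neighborhood of $t$. In each of them, every link of $L$ with nonzero capacity outweighs every link outside $L$, with a probability that tends to one as $n\to\infty$ and the neighborhood shrinks. On this event, $C_lS_l=C_l\mathbf 1\{l\in S^L\}$ for $l\in L$. The indicator is nondecreasing in $C_l$, so A2 gives
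\[
\E[C_l\mathbf 1\{l\in S^L\}\mid Q]\ge\E C_l\cdot\Pb(l\in S^L\mid Q).
\]
Average over these slots and pass to the limit along a subsequence. We obtain
\[
\dot x_l\le\rho_l-f_l\qquad(l\in\cK),
\]
where $f$ is a convex combination of indicator vectors of maximal independent sets of $L$, extended by zero outside $L$.

Root each tree of the forest. Write $f_v^\uparrow$ for the value of $f$ at the parent of $v$, with $f_v^\uparrow=0$ at a root. Define recursively
\[
Y_v=\frac1{\sqrt{\rho_v}}\Big(x_v+\max_{w\text{ a child of }v}Y_w\Big),
\]
where the empty maximum is zero. These functions are Lipschitz. We claim that almost everywhere
\begin{equation}\label{eq:Y}
Y_v>0\quad\Longrightarrow\quad\dot Y_v\le f_v^\uparrow-1+\sqrt{\rho_v}.
\end{equation}
We argue by induction from the leaves. Suppose first that $Y_w=0$ for all children $w$. Then $v\in L$ and no child is in $L$, so maximality gives $f_v=1-f_v^\uparrow$. Thus
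\[
\dot Y_v\le\sqrt{\rho_v}-(1-f_v^\uparrow)/\sqrt{\rho_v},
\]
which implies (\ref{eq:Y}). Otherwise, let $w$ attain the maximum. By induction and (\ref{eq:sqrt}),
\[
\dot Y_w\le f_v-1+\sqrt{\rho_w}\le f_v-\sqrt{\rho_v}.
\]
The terms $f_v$ cancel in $\dot Y_v$, and we get $\dot Y_v\le\sqrt{\rho_v}-1$. This proves (\ref{eq:Y}).

At a root $v$, the function $Y_v$ therefore decreases at rate at least $1-\sqrt{\rho_v}$ until its whole tree is empty. Lemma~\ref{lem:dai} gives stability. If $\vec\lambda\in\frac14\Lambda_f$, then every $\rho_l\le1/4$. If $\vec\lambda\in\frac12\hat\Lambda$, then every $\rho_l\le1/2$ and $\rho_u+\rho_v\le1/2$ on every edge. In both cases (\ref{eq:sqrt}) holds.
\end{IEEEproof}

\section{Extensions to Other Weight Functions}

One may try to avoid the collapse by giving the backlog more influence on the ranking. Consider the greedy rule with weights $g(Q_l)C_l$. Powers are a standard choice for MaxWeight \cite{And}, and exponential weights are used in the rule of \cite{SS}.

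\begin{theorem}\label{thm:weights}
a) Let $g(q)=q^\beta$ with $\beta>0$. For every regular $\xi$ and $\delta\in(0,1)$, there are a tree plus one vertex with LPF one, and positive nominal rates, for which the greedy rule has $\gamma^*\le\delta$ under A1 and A3.

b) Let $g$ be nonnegative and increasing, with $g(aq)/g(q)\to\infty$ as $q\to\infty$ for every $a>1$. For every graph and all finite-state channels satisfying A1, the greedy rule has $\gamma^*\ge\sigma_G^*$.
\end{theorem}

\begin{IEEEproof}
a) Ranking by $Q_l^\beta C_l$ is the same as ranking by $h_l\chi_l$, where now $a_l=r_l^{1+1/\beta}$, $h_l=a_lx_l$ and $\chi_l=\xi_l^{1/\beta}$. The variable $\chi$ is an increasing function of $\xi$. It is positive, has no atoms and has all moments. Repeat the proof of Theorem~\ref{thm:main} with $\chi$ in place of $\xi$ in all weights and in the choice of $b,\theta,\theta',M$ and $c$. The definitions of $m$ and $s_l$ keep $\xi$, and (\ref{eq:cs}) is unchanged.

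b) The argument of \cite{RSS} for ON/OFF channels applies to these weights. Let $\vec\lambda\in\gamma\Lambda_f$ with $\gamma<\sigma_G^*$. At a time when a fluid limit is nonzero, let $L$ be the set of its longest queues. Near that time, the condition on $g$ makes every link of $L$ with nonzero capacity outweigh all links outside $L$. The service rate on $L$ is therefore some $\vec\phi_2\in\Phi(L)$.

On $L$ we also have $\vec\lambda\le\gamma\vec\phi_1$ for some $\vec\phi_1\in\Phi(L)$. By Definition~3, some coordinate of $\vec\phi_2-\vec\lambda$ on $L$ is positive. By compactness, the largest such coordinate is bounded away from zero. Almost everywhere, the longest queues all have the same derivative. So the largest backlog decreases at a uniform rate, and Lemma~\ref{lem:dai} applies.
\end{IEEEproof}

In the networks of Corollary~\ref{cor:finite}, replacing $Q_lC_l$ by $e^{\sqrt{Q_l}}C_l$ thus raises the efficiency ratio from at most $\delta$ to at least $1/(1+\epsilon_0)$.

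\section{Conclusion \& Discussion}

Local pooling does not protect GMS against multi-rate fading. Every regular fading law, however concentrated, takes the efficiency ratio of some network from one to nearly zero. The failure is a growing oscillation, and the F-LPF does not detect it. With independent links the collapse cannot occur on a forest, and one additional vertex is enough to produce it.

Our networks are extremely large, they depend on the fading law, and their nominal rates span many orders of magnitude. The results therefore rule out a general guarantee, but they do not predict a large loss in a typical small network. We do not know whether the collapse can occur when all links have the same nominal rate. Our proof also does not cover an arbitrary prescribed law with atoms, and we do not know the best constant in Theorem~\ref{thm:forest}.

\section{Appendix}

The first two proofs use a continuity property. Fix $h$. Almost surely, the links of positive level have distinct positive weights. After a small enough change of the levels and the fading values, these links still come first and keep their order. The greedy decisions on them are then unchanged. It follows that $s_l$ is upper semicontinuous in $h$ and that $p_l$ is lower semicontinuous.

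The same observation applies when $\hat h\to h$ and $\E|\hat\xi-\xi|\to0$. The mean offered service $\E[\hat\xi_lS_l]$ of GMS at levels $\hat h$ then has upper limit at most $s_l(h)$, and it converges to $s_l(h)$ if $h_l>0$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:stoch}]
Write $x_l[t]=Q_l[t]/r_l$. For each link, consider two martingales: the partial sums of $A_l/r_l-\rho_l$, and the partial sums of $\hat\xi_lS_l$ minus its conditional mean given the past. Start from a state with $x_R[0]=n$ and $x[0]/n\in\cU$. Call the path \emph{typical} if all these martingales stay within $\epsilon n$ of zero for $\lceil nT_*\rceil$ slots. During these slots a typical path satisfies
\begin{equation}\label{eq:lip}
|x_l[t]-x_l[s]|\le2|t-s|+2\epsilon n .
\end{equation}

We claim that some $\epsilon\in(0,1/8]$ has the following property. If $n\ge1/\epsilon$ and $\E|\hat\xi-\xi|\le\epsilon$, then every typical path reaches a state with $x_R>2n$ and $x/x_R\in\cU$ within $nT_*$ slots.

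Suppose not, and take counterexamples with $\epsilon\to0$. By (\ref{eq:lip}), a subsequence of the paths $x[\lfloor nt\rfloor]/n$ converges uniformly to a Lipschitz path $x(t)$ that starts in the closure of $\cU$. Actual service is at most offered service. So the continuity property gives the left inequality in (\ref{eq:fluid}).

A single slot offers at most $2+2\epsilon n$ units of work. Hence no service is wasted near a time at which $x_l(t)>0$, and there $\dot x_l=\rho_l-s_l\le\rho_l-p_l$. Where $x_l(t)=0$, we have $p_l=0$ and $\dot x_l\le\rho_l$. The limit is thus a fluid solution. The hypothesis and the openness of $\cU$ now contradict the choice of the paths. This proves the claim.

Fix this $\epsilon$, the variable $\hat\xi$ and the arrival laws. By Doob's inequality, a path is atypical with probability $O(1/n)$. Restart the argument each time the target state is reached. Let $t_i$ be the successive starting times, and let $n_i=x_R[t_i]\ge2^in_0$. The probability that some round is atypical is $O(1/n_0)$, which is at most $1/2$ for large $n_0$.

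Suppose that all rounds are typical. Then $2n_i<n_{i+1}=O(n_i)$ and $t_i=O(n_i)$. By (\ref{eq:lip}), round $i$ lasts at least $n_i/8$ slots, and $x_R\ge n_i/2$ during those slots. For $t_{i+1}\le t<t_{i+2}$ we therefore have $t=O(n_i)$ and $\sum_{s<t}x_R[s]\ge n_i^2/16$. This gives (\ref{eq:growth}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:avg}]
On $[0,T_*]$, all slow levels are at most $\bar h$. A fast link of height $i$ has level at most $(2M)^iV$. Suppose that $V>\bar h$, and let $v$ attain the maximum. Let $i$ be its height and $u$ its parent. If $u$ is fast, its contribution to $V_v$ is at most
\[
2M(a_v/a_u)V\le2MN^{-2}V\le V/2 .
\]
So in all cases $h_v\ge(2M)^iV/2$. This is at least $M$ times the level of any slow link and of any child of $v$.

By (M), either $v$ or a fast parent of $v$ is in $S$, except with probability $\zeta$. Their loads add up to at most $2\varepsilon_k$, so (\ref{eq:fluid}) gives $\dot V_v<0$. Hence $V$ cannot rise above $\bar h$.

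Now take solutions $x^N$ with $N\to\infty$. Their level vectors $h^N(t)$ stay in a fixed compact box, and $|\dot x^N_l|\le1$. Along a subsequence, the slow works converge uniformly, and the measures $dt\,\delta_{h^N(t)}(dh)$ converge weakly to a measure $dt\,\nu_t(dh)$. Under $\nu_t$, the slow levels are those of the limit path. Integrate (\ref{eq:fluid}) over a time interval and use the semicontinuity of $s_l$ and $p_l$. This shows that the limit satisfies (\ref{eq:fluid}) for the slow links, with averages taken under $\nu_t$.

It remains to show that $\nu_t$ is balanced. Number the fast links in their order, and let $v$ be the $i$th. For a smooth function $\varphi\ge0$ of the first $i$ fast levels, put
\[
\Psi(h_1,\dots,h_i)=\int_0^{h_i}\varphi(h_1,\dots,h_{i-1},y)\,dy .
\]
Along $x^N$ we have
\[
\frac1{a_i}\,\frac{d\Psi}{dt}=\varphi\,\dot x_i^N+\sum_{j<i}\frac{a_j}{a_i}\,\partial_j\Psi\;\dot x_j^N .
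\]
The function $\Psi$ and its derivatives are bounded on the box. Also $a_i\to\infty$, and $a_j/a_i\to0$ for $j<i$. Hence $\int_I\varphi\,\dot x_i^N\,dt\to0$ for every interval $I$. By (\ref{eq:fluid}) and semicontinuity,
\[
\int_I\!\int\varphi\,p_v\,d\nu_t\,dt\ \le\ \rho_v\int_I\!\int\varphi\,d\nu_t\,dt\ \le\ \int_I\!\int\varphi\,s_v\,d\nu_t\,dt .
\]
Let $I$ vary, and let $\varphi$ range over a countable family that is dense among the nonnegative continuous functions. For almost every $t$ we obtain, under $\nu_t$,
\[
\E[p_v\mid\cH_v]\le\rho_v\le\E[s_v\mid\cH_v]\le\sqrt{m\,\E[o_v\mid\cH_v]} .
\]
The last step uses (\ref{eq:cs}) and Jensen's inequality. This is (\ref{eq:bal}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dai}]
Let all fluid limits vanish at time $\bar t$. For $|Q[0]|=n$, put $\tau=\lfloor n\bar t\rfloor+1$. As $n\to\infty$, the ratio $|Q[\tau]|/n$ tends to zero in probability, uniformly in the initial state. It is bounded by one plus the scaled total arrivals, which converge in $L^2$. So there is a constant $B$ such that, from every state,
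\[
\E|Q[\tau]|^2\le\tfrac12|Q[0]|^2+B,\qquad \E\sum_{s<\tau}|Q[s]|\le B\,(1+|Q[0]|^2).
\]
Divide time into consecutive blocks by repeating this rule. By the first inequality, the second moments at the starts of the blocks are bounded. By the second, the expected sum of the backlogs over each block is bounded. The first $t$ slots lie within the first $t$ blocks, and stability follows.
\end{IEEEproof}

\end{document}
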